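# Linear Convergence from Prescribed Starting Points Is Undecidable for the Proximal Gradient Method with Trace Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal gradient method (PGM) for trace norm–regularized least squares converges linearly under regularity conditions such as strict complementarity, but not in general. We show that, for prescribed starting points, no algorithm can tell when it does. Let $L$ be the Lipschitz constant of the gradient of the loss, and let the data and step sizes be rational. For the standard step $1/L$, it is undecidable whether the PGM converges linearly from every point of the unit ball, even if the matrix size is a fixed large constant and the solution is unique. The same holds for every constant step in $(1/L,2/L)$, and for every shorter constant step if the starting points are diagonal. For every periodic step sequence in $(0,2/L)$, other than a constant step of at most $1/L$, linear convergence is undecidable even from the single starting point $\mathbf 0$. The proofs use the rotation of singular vectors to test Diophantine equations and to run counter machines.

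## 1 Introduction

Many methods for learning a low–rank matrix, from matrix completion to multi–task regression, lead to the problem

$$\min_{X\in\mathbb R^{m\times n}}\big\{F(X)=f(X)+\tau\|X\|_*\big\},\qquad f(X)=\tfrac12\|\mathcal A(X)-b\|_2^2,\tag{1}$$

where $\mathcal A$ is a linear operator, $\|\cdot\|_*$ is the trace norm, and $\tau>0$. A standard solver is the proximal gradient method (PGM). It often converges linearly in practice, although $f$ is usually not strongly convex.

For the $\ell_1$–norm and the group LASSO regularizer, this behavior is fully explained. A Lipschitzian error bound holds for all data, and it implies linear convergence [12, 20]. Hou, Zhou, So and Luo [10] claimed the same for the trace norm. Zhou and So [21] later reported a flaw in the treatment of perturbed singular vectors in [10]. They gave a counterexample to the error bound and proved the bound under strict complementarity. Other results assume quadratic growth [8], nondegeneracy [11], or restricted strong convexity [1]. Slow convergence caused by tangency to the semidefinite cone is also well known [9]. None of this identifies the instances of (1) on which the PGM, started in the usual way, converges linearly.

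In this paper, we prove that these instances have no effective description. Write $L=\|\mathcal A\|^2$. Our first theorem turns a Diophantine equation into a rational instance of (1). On this instance, the PGM with step $1/L$ converges linearly from every point of the unit ball if and only if the equation has no solution. The theorem covers all rational constant steps below $2/L$, with diagonal starting points when the step is below $1/L$.

Our second theorem concerns the single starting point $\mathbf 0$. It encodes the halting problem for every rational periodic step sequence in $(0,2/L)$, except constant steps of at most $1/L$. In contrast, the error bound and strict complementarity are first–order statements over the reals, so they are decidable [19]. No refinement of this kind can therefore be both necessary and sufficient in these settings.

Undecidability is classical for piecewise affine systems and recurrent networks [4, 17]. In optimization, the closest results we know are the PSPACE–hardness of predicting online gradient descent [6] and the NP–hardness of verifying finitely many steps of a first–order method [16]. Bolte and Pauwels [5] construct smooth convex functions with pathological trajectories. Here the loss is one convex quadratic, the iteration is nonexpansive, and convergence to a unique solution is guaranteed. Only the rate is in question.

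We borrow three ideas: iteration counts as Diophantine unknowns [3], the simulation of machines by threshold networks [17], and the use of clocks and graded weights to direct signals in a symmetric network [18]. The main new ingredient is the motion of singular vectors near a solution, which is the effect that the argument in [10] misses. A small rotation of a rank–one block produces the square of its angle, and this gives multiplication. A rotation that changes between iterations also lets a symmetric Hessian act like an arbitrary nonsymmetric matrix.

## 2 Preliminaries

### 2.1 Basic Setup

An instance of (1) is *normalized* if $m=n$, the data $(\mathcal A,b,\tau)$ are rational, $L=1$, and the optimal solution $\bar X$ is unique. The PGM is

$$X^{k+1}=S_{\alpha_k\tau}\big(X^k-\alpha_k\nabla f(X^k)\big),\tag{2}$$

where $S_\mu$ replaces each singular value $\sigma$ by $(\sigma-\mu)_+$ [13]. All steps lie in a fixed rational interval $[\underline\alpha,\bar\alpha]\subset(0,2)$. Hence $X^k\to\bar X$ from every starting point [7].

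The PGM converges *linearly* if $\|X^k-\bar X\|_F\le C\theta^k$ for some $C$ and some $\theta<1$. It converges *slowly* if

$$\sum_k\|\mathcal A(X^k-\bar X)\|_2=\infty.$$

Since $F(X)-F(\bar X)\ge\frac12\|\mathcal A(X-\bar X)\|_2^2$, slow convergence rules out both $\|X^k-\bar X\|_F=O(k^{-1-\varepsilon})$ and $F(X^k)-F(\bar X)=O(k^{-2-\varepsilon})$, for every $\varepsilon>0$.

A starting point $X^0$ is *admissible* if $\|X^0\|_F\le1$ and, in case $\alpha_0<1$, it is also diagonal.

### 2.2 Some Facts about Undecidable Problems

We use two classical theorems. First, there is an integer polynomial $P(\nu,x)$ for which the set of $\nu\in\mathbb N$ such that $P(\nu,\cdot)$ has a zero in nonnegative integers is undecidable [14].

Second, there is a two–counter machine $\mathcal M$ whose halting on the input $(\nu,0)$ is undecidable [15]. We use the following form. A non–halting state $s$ tests one counter, with outcome $o=0$ if that counter is zero and $o=1$ otherwise. The machine then moves to a state $s_o$ and changes each counter by at most one, as determined by $(s,o)$. Counters never become negative. By recording the last outcome in the state, we may assume $s_0\ne s_1$.

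### 2.3 Conic Systems and Rotors

Let $\mathcal E$ be the space of symmetric block–diagonal matrices with given blocks of order one or two. Let $\mathcal K$ be its positive semidefinite cone and $\Pi$ the projection onto $\mathcal K$. A *system* is a rational quadratic function $\phi$ on $\mathcal E$ whose Hessian satisfies $0\preceq Q\preceq I$. A *run* is a sequence

$$X[k+1]=\Pi\big(X[k]-\alpha_k\nabla\phi(X[k])\big).$$

Square brackets after a variable denote time. A *rest point* is a minimizer of $\phi$ over $\mathcal K$. The distance from a run to a rest point never increases. If $Q\succ0$, it contracts at each step by the factor $\sup_k\|I-\alpha_kQ\|<1$.

Put $E=\mathrm{Diag}(0,1)$ and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. A *rotor* of stiffness $\sigma\in(0,1/4]$ is a $2\times2$ block $Z$ that contributes the term $\frac\sigma2\|Z-\mathrm{Diag}(-1,1)\|_F^2$ to $\phi$. Its *input* $U$ is minus the gradient in $Z$ of all other terms. With zero input, it rests at $E$.

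**Proposition 2.1** *If $\eta=\|Z-E\|_F+\|U\|_F$ is small, then a step of size $\alpha$ produces a rank–one block $Z'$ with*

$$Z'_{12}=(1+O(\eta))\frac{(1-\alpha\sigma)Z_{12}+\alpha U_{12}}{1+\alpha\sigma},\qquad Z'_{11}=(1+O(\eta))(Z'_{12})^2 .$$

*Proof.* The matrix to be projected is $Y=\mathrm{Diag}(-\alpha\sigma,1)+O(\eta)$, with $Y_{12}=(1-\alpha\sigma)Z_{12}+\alpha U_{12}$. Its eigenvalues are $\mu_+=1+O(\eta)$ and $\mu_-=-\alpha\sigma+O(\eta)$. Thus $Z'=\frac{\mu_+}{\mu_+-\mu_-}(Y-\mu_-I)$, which gives the first formula. The second follows from $\det Z'=0$ and $Z'_{22}=1+O(\eta)$. $\square$

The implied constants below come from elementary matrix estimates and geometric sums. They are computable from the rational data, and so are all thresholds meant by "small" and "large".

## 3 Main Results

**Theorem 3.1 (Constant Steps)** *Fix a rational $\alpha\in(0,2)$ and let $\alpha_k\equiv\alpha$. From an integer polynomial $P$ one can compute a normalized instance with the following properties.*

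*(a) If $P$ has no zero in nonnegative integers, then the PGM converges linearly from all admissible points, with common constants.*

*(b) Otherwise, it converges slowly from a nonempty, relatively open set of admissible points.*

*Consequently, for some fixed $n$, it is undecidable whether the PGM converges linearly from all admissible points on a given normalized $n\times n$ instance.*

For the standard step $\alpha=1/L=1$, the admissible points form the whole unit ball.

**Theorem 3.2 (A Single Starting Point)** *Fix a periodic sequence of rational steps in $(0,2)$ that is not a constant sequence with value at most $1$. There is an $n$ such that, from $\nu\in\mathbb N$, one can compute a normalized $n\times n$ instance with the following properties.*

*(a) If $\mathcal M$ does not halt on $(\nu,0)$, then the PGM converges linearly from every admissible point.*

*(b) Otherwise, it converges slowly from every admissible point.*

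*In particular, linear convergence from $X^0=\mathbf 0$ is undecidable.*

A line search does not remove the difficulty. The following result is proved in the supplementary material.

**Corollary 3.3 (Backtracking)** *Suppose that each step is found by halving the trial value $\alpha=3/2$ until the usual test [2]*

$$f(X^{k+1})\le f(X^k)+\langle\nabla f(X^k),X^{k+1}-X^k\rangle+\tfrac1{2\alpha}\|X^{k+1}-X^k\|_F^2$$

*holds. Then linear convergence from $X^0=\mathbf 0$ is undecidable for normalized instances of some fixed size.*

## 4 Proofs of the Theorems

We first compute inside a strongly convex system, and then convert its answer into a convergence rate. A *detector* consists of the following rational data:

- a system $\phi$ with $0\prec Q\prec I$ and rest point $X^*$;
- a linear functional $h$ that is nonnegative on $\mathcal K$ and vanishes at $X^*$;
- an affine map $\xi\mapsto Y_0+\Lambda\xi\in\mathcal E$ and a radius $\delta_0>0$, such that $X_\xi=\Pi(Y_0+\Lambda\xi)$ is within distance $1/4$ of $X^*$ for all $\xi\in\Xi=\{\xi\ge0:\|\xi\|_2\le\delta_0\}$.

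The detector *fires on* $\xi$ if $h$ is positive at some point of the run from $X_\xi$.

**Lemma 4.1** *Let $(\alpha_k)$ be rational and periodic. From a detector run with the steps $(\alpha_{k+4})_{k\ge0}$ one can compute a normalized instance, whose size depends only on the dimensions of the detector. There is a continuous map $X^0\mapsto\xi(X^0)\in\Xi$ on the admissible points, whose range contains all sufficiently small $\xi\ge0$, such that:*

*(a) if the detector does not fire on $\xi(X^0)$, the PGM converges linearly, with constants independent of $X^0$;*

*(b) if it fires, the PGM converges slowly, even if the steps from the firing time on are replaced by arbitrary values in $[\underline\alpha,\bar\alpha]$.*

**Lemma 4.2** *In the setting of Theorem 3.1, one can compute a detector that fires on no $\xi\in\Xi$ if $P$ has no zero in nonnegative integers, and fires on arbitrarily small $\xi$ otherwise. For a family $P(\nu,\cdot)$, its dimensions can be taken independent of $\nu$.*

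**Lemma 4.3** *In the setting of Theorem 3.2, one can compute from $\nu$ a detector of fixed dimensions, with $\Lambda=0$, that fires if and only if $\mathcal M$ halts on $(\nu,0)$.*

*Proof of Theorems 3.1 and 3.2.* Apply Lemma 4.1 to the detector of Lemma 4.2 or Lemma 4.3, and use Section 2.2. Shifting the steps by four preserves the hypotheses. Firing is an open condition on $\xi$, which gives the openness in Theorem 3.1(b). $\square$

### 4.1 Proof of Lemma 4.1

#### 4.1.1 Attaching a Slow Direction

Add variables $H=(G,z,y_1,y_2)$, where $G$ is a $2\times2$ block and the others are scalars. Set

$$H^*=(E,0,1,2),\qquad D=(J,1,-2,1),$$

$$w=y_2-2y_1,\qquad u=\langle D,H\rangle=2G_{12}+z+w.$$

Then $\|D\|_F^2=8$, $\operatorname{tr}D=0$ and $\langle D,H^*\rangle=0$. We extend $D$ by zero on all other blocks. Define

$$\phi_1(X,H)=\phi(X)+\tfrac14\|H-H^*\|_F^2-\tfrac1{32}u^2+\epsilon_1h(X)(z-G_{12}).$$

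This function is invariant under translation by $D$. For small $\epsilon_1>0$, its Hessian lies strictly between $0$ and $I$ on $D^\perp$. The point $(X^*,H^*)$ is a rest point.

Consider the run from $(X_\xi,H^*)$, and denote its steps by $\alpha_k$ for now. Up to and including the first time $k_0$ at which $h>0$, we have $H=H^*$, and $X$ follows the run of the detector. We claim that if $k_0$ is finite, then

$$\sum_k\|\nabla_G\phi_1(X[k],H[k])\|_F<\infty\quad\Longrightarrow\quad\inf_{k>k_0}u[k]>0.\tag{3}$$

The run stays within $1/4$ of the rest point, so $y_1,y_2>0$ and $\operatorname{tr}G\ge1/2$. Write

$$H[k+1]=H[k]-\alpha_k\nabla_H\phi_1(X[k],H[k])+S[k],$$

where $S[k]\succeq0$ and $\langle S[k],H[k+1]\rangle=0$. The $y$–components of $S[k]$ vanish. Its $G$–component equals $s_k(I-G[k+1]/\operatorname{tr}G[k+1])$, where $s_k$ is the norm of that component. Since $G[k]\succeq0$, we have $s_k\le2\|\nabla_G\phi_1(X[k],H[k])\|_F$. Using $\langle D,\nabla\phi_1\rangle=0$, we obtain

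$$w[k+1]=\big(1-\tfrac{\alpha_k}2\big)w[k]+\tfrac{5\alpha_k}{16}u[k],\qquad u[k+1]=u[k]+S_z[k]-\frac{2s_kG_{12}[k+1]}{\operatorname{tr}G[k+1]}.$$

Suppose that $u[k],w[k]\ge0$. Then $w[k+1]\ge0$, and so $2G_{12}[k+1]\le u[k+1]$. Substituting this bound shows that $u[k+1]\ge0$ and

$$(1+2s_k)\,u[k+1]\ge u[k]+S_z[k].$$

By induction, this holds for all $k$. Moreover, $S_z[k_0]=\alpha_{k_0}\epsilon_1h(X[k_0])>0$. Since $\prod_k(1+2s_k)$ is finite when $\sum_ks_k$ is, (3) follows.

#### 4.1.2 Resetting and Loading

We now arrange that every run from the unit ball reaches a point $(X_\xi,H^*)$ at time 4. Write $Y=(X,H)$, and set

$$\hat Y=\Pi(-\alpha_2\nabla\phi_1(0)),\qquad V=(Y_0,H^*)-\hat Y+\alpha_3\nabla\phi_1(\hat Y).$$

The $H$–component of $\hat Y$ is $\alpha_2H^*/2$, so $V\perp D$.

Add scalar blocks $\ell_0,r_1,r_2,r_3$, and two vectors $c,\ell$ of scalar blocks with the same length as $\xi$. With $\bar\ell=\ell_0+\mathbf 1^T\ell$, define

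$$\begin{aligned}\Phi={}&\phi_1(Y)+\tfrac14\|(c,\ell_0,\ell,r)\|_2^2-\frac{\ell_0}{\epsilon\alpha_2\alpha_3}-\sum_{i=1}^3R_ir_i\\&+\epsilon\Big(-c^T\ell-\ell_0\langle V,Y\rangle-\langle\Lambda\ell,X\rangle+r_1\bar\ell+r_2(\operatorname{tr}Y+\bar\ell+r_1+r_3)\Big).\end{aligned}$$

This function is still invariant under translation by $D$. Choose $\epsilon\le1/2$ so that $8\epsilon^2\le\delta_0$ and the Hessian stays strictly between $0$ and $I$ on $D^\perp$. Then choose $1\ll R_1\ll R_2\ll R_3$, in that order. A run from any point of norm at most one behaves as follows.

*Time 1.* We have $r_i=\alpha_0R_i+O(1)$. All other variables are bounded independently of the $R_i$. Also $\|(c,\ell)\|_2\le1$, because $\Phi$ has no linear term in $c$ or $\ell$.

*Time 2.* The large value of $r_2[1]$ forces $Y,\ell_0,\ell,r_1$ to zero. The larger value of $r_3[1]$ forces $r_2$ to zero. From now on, by induction, $r_3\ge\underline\alpha R_3/2$ and $r_2=0$. Moreover, $\|c[2]\|_2\le2$.

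*Time 3.* We have $Y=\hat Y$, $\ell_0=1/(\epsilon\alpha_3)$, $\ell=\epsilon\alpha_2c[2]$ and $r_1=\alpha_2R_1$.

*Time 4.* By the choice of $V$,

$$Y[4]=(X_\xi,H^*),\qquad\text{where}\quad\xi=\epsilon^2\alpha_2\alpha_3\,c[2]\in\Xi .$$

From time 4 on, induction gives $\ell_0=0$, $\ell=0$ and $r_1\ge\underline\alpha R_1/2$. Indeed, while this holds, $Y$ follows a run of $\phi_1$, so $Y$ and $c$ stay bounded independently of $R_1$. The variables $c,r_1,r_3$ then converge linearly to $0,2R_1,2R_3$.

Let $\bar X$ have these limiting values, together with $Y=(X^*,H^*)$ and $\ell_0,\ell,r_2$ equal to zero. The partial derivatives of $\Phi$ in $\ell_0,\ell,r_2$ are positive there, so $\bar X$ is a rest point.

The parameter $\xi$ depends continuously on the starting point. If $c[0]\ge0$ and all other initial variables vanish, then $\xi$ is a fixed positive multiple of $c[0]$. Thus diagonal starting points produce all small $\xi\ge0$.

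#### 4.1.3 Completing the Proof

Add one uncoupled scalar $x$ with the term $x^2/2$, so that the Hessian has norm exactly one. This scalar converges linearly to zero. Regard the resulting space $\mathcal E$ as a subspace of $\mathbb R^{n\times n}$, decompose $X=X_{\mathcal E}+X_\perp$ orthogonally, and put

$$f(X)=\Phi(X_{\mathcal E})+\tfrac12\min\{1,1/\alpha_0\}\|X_\perp\|_F^2-\tau\operatorname{tr}X+\text{const}.$$

The Hessian of $f$ is rational and positive semidefinite, with norm one and kernel $\mathbb RD$. By symmetric Gaussian elimination and the four–square theorem, it equals $\mathcal A^*\mathcal A$ for a rational $\mathcal A$. Since $\nabla f(0)\perp D$, there is a rational $b$ with $\mathcal A^*b=-\nabla f(0)$. So $f$ has the form required in (1).

The matrices that are projected during the runs above, and during the constant run at $\bar X$, are uniformly bounded. Choose $\tau$ so that their norms are at most $\underline\alpha\tau$. Each such matrix $M$ satisfies $S_{\alpha_k\tau}(M+\alpha_k\tau I)=\Pi(M)$. For an admissible $X^0$, the component $X^0_\perp$ is either zero or removed by the first gradient step. Hence, from time 1 on, the PGM coincides with the run of $\Phi$ from $X^0_{\mathcal E}$.

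The point $\bar X$ is a fixed point of (2), so it is optimal. As $\mathcal A$ is constant on the optimal set, every optimal solution has the form $\bar X+sD$. However,

$$\|\bar X+sD\|_*-\|\bar X\|_*\ge\sqrt{1+4s^2}-1,$$

so $s=0$. The instance is therefore normalized.

If the detector does not fire, every component converges linearly, with uniform constants. This proves (a).

If it fires, then $\langle D,X^k\rangle\to\langle D,\bar X\rangle=0$, so the series in (3) diverges. Its terms are the norms of the $G$–blocks of $\mathcal A^*\mathcal A(X^k-\bar X)$ for $k\ge4$. These are at most $\|\mathcal A(X^k-\bar X)\|_2$, so convergence is slow. From the firing time on, we used only that the steps lie in $[\underline\alpha,\bar\alpha]$. This proves (b). $\square$

### 4.2 Proof of Lemma 4.2

By naming products with new variables, replace $P=0$ by an equivalent system $P_1(x)=\dots=P_r(x)=0$ of integer equations of degree at most two in $x\in\mathbb N^d$. For a family $P(\nu,\cdot)$, treat $\nu$ as an unknown and add an equation fixing its value. Then $d$ and $r$ do not depend on $\nu$.

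For $\xi=(\xi_0,\dots,\xi_d)$, put $s_i=\xi_i^2$ and $\delta=\|\xi\|_2$. The candidate solution is $x_i=s_i/s_0$. The detector tests whether $x_i$ is an integer by comparing it with the iteration count.

Let $\mathcal G$ consist of the following quadratic forms in $(\kappa,s)$:

$$\pm s_0^2P_j(s_1/s_0,\dots,s_d/s_0)\quad(1\le j\le r),\qquad(\kappa-s_i)(s_i+s_0-\kappa)\quad(1\le i\le d).$$

We evaluate them at $\kappa=ks_0$. A positive value shows that $x$ violates an equation or is not integral. We also use

$$g_*=(s_0+\dots+s_d)^2,\qquad g_0=(\kappa/N)^2-g_*,$$

where the large integer $N\ge8$ is chosen later. Note that $g_*=\delta^4$.

#### 4.2.1 The Detector

Let $\lambda=(8-\alpha)/(8+\alpha)$, $\rho=\lambda^2$ and $\sigma'=16/(64+\alpha^2)$. The multiplier $(1-\alpha\sigma)/(1+\alpha\sigma)$ of Proposition 2.1 equals $\lambda$ for $\sigma=1/8$ and $\rho$ for $\sigma=\sigma'$. Put $\beta=1/(8(d+1))$. The blocks are:

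- a rotor $Z$ of stiffness $1/8$, started at $\Pi(E+\xi_0J)$;
- for $0\le i\le d$, a $2\times2$ block $A_i$ with the term $\frac1{16}\|A_i\|_F^2+\alpha^{-1}\operatorname{tr}A_i$, started at $\beta\,\Pi(E+\xi_iJ)$;
- a rotor $B_l$ of stiffness $\sigma'$, started at $E$, for each linear form $l$ that is one of $\kappa,s_0,\dots,s_d$ or a sum of two distinct ones;
- a rotor $C$ of stiffness $1/8$, started at $E$;
- scalars $e_g$ for $g\in\mathcal G$, and scalars $v$ and $h$, each with the term $\frac1{16}(\cdot)^2$ and started at zero.

The scalar $h$ is the firing functional. For $l=a\kappa+\sum_ib_is_i$, add the coupling

$$-\epsilon\,(B_l)_{12}\Big(aZ_{11}+\beta^{-1}\sum_ib_i(A_i)_{11}\Big).$$

Let $\gamma=\alpha\epsilon/(2+2\alpha\sigma')$. Every rational quadratic form is uniquely a rational combination $g=\sum_lc_ll^2$. Associate with it the linear functional $\hat g=(\rho/\gamma)^2\sum_lc_l(B_l)_{11}$. The remaining couplings are

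$$-\epsilon'\Big(C_{12}\,\hat g_*+\sum_{g\in\mathcal G}e_g\hat g+v\Big(C_{11}+\sum_{g\in\mathcal G}e_g\Big)+h(\hat g_0-v)\Big).$$

Thus $v$ records violations, and $h$ becomes positive only if $\hat g_0$ exceeds that record.

Choose $\epsilon$, and then $\epsilon'$, so small that $\frac1{16}I\preceq Q\preceq\frac12I$ for all $N$. At the rest point, the rotors equal $E$ and all other blocks vanish. The starting points are within $1/4$ of it for small $\delta_0$. Implied constants below are independent of $N$, $k$ and $\xi$ unless stated otherwise.

The blocks $A_i$ vanish from time 1 on, because of their linear terms. Hence $\|X[1]-X^*\|_F=O(\delta)$, and contraction gives $\|X[k]-X^*\|_F=O(\delta\theta^k)$ for $k\ge1$ and some $\theta<1$. Proposition 2.1 therefore applies to each rotor with $\eta=O(\delta\theta^k)$, including at $k=0$. Any product over time of its error factors is $1+O(\delta)$. It follows that

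$$Z_{11}[k]=(1+O(\delta))\,s_0\rho^k,\qquad(A_i)_{11}[0]=(1+O(\delta))\,\beta s_i.$$

The rotor $B_l$ is driven at exactly its own decay rate $\rho$. Summing its recursion gives

$$(B_l)_{12}[k]=\gamma\rho^{k-1}\big(l(ks_0,s)+O(k\delta^3)\big)\qquad(k\ge1).$$

By the second formula of Proposition 2.1, each of our quadratic forms satisfies

$$\hat g[k]=\rho^{2k}\big(g(ks_0,s)+O(k^2\delta^5)\big)\quad(k\ge1),\qquad\hat g[0]=0.\tag{4}$$

In particular, $\hat g_*[1]=\Theta(\delta^4)$, and so $C_{11}[2]=\Theta(\delta^8)$.

#### 4.2.2 An Integer Solution Makes the Detector Fire

Let $x\in\mathbb N^d$ solve the equations, and take $s=s_0(1,x)$. Then $g(js_0,s)\le0$ for every $g\in\mathcal G$ and every integer $j$. Fix $k>N(1+\sum_ix_i)$ and let $s_0\downarrow0$, allowing constants to depend on $k$, $N$ and $x$.

Up to time $k$, (4) gives $(\hat g)_+=O(\delta^5)$ for $g\in\mathcal G$, and $C_{11}=O(\delta^8)$. Hence $e_g$ and $v$ are $O(\delta^5)$. On the other hand, $\hat g_0[k]$ is positive and of order $\delta^4$. So $h[k+1]>0$ for all small $s_0>0$.

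#### 4.2.3 Firing Yields an Integer Solution

Suppose that $h$ first becomes positive at time $k+1$. Then $\hat g_0[k]>v[k]\ge0$, so $k\ge1$ and $\delta>0$. By (4),

$$(ks_0/N)^2\ge\delta^4\big(1-O(k^2\delta)\big),\qquad v[k]=O(k^2\delta^4\rho^{2k}).\tag{5}$$

Since $s_0\le\delta^2$, the first bound gives $k^2(N^{-2}+O(\delta))\ge1$. We take $\delta_0$ to be a small multiple of $N^{-2}$, so that $k\ge N/2\ge4$.

Let $\mu=1-\alpha/8$ and $R=\mu/\rho^2$. Then $R>1$, because $\mu>\lambda$. For $j\le k$, the scalar updates give

$$e_g[j+1]\ge\alpha\epsilon'\hat g[j],\qquad v[j+1]=\mu v[j]+\alpha\epsilon'\Big(C_{11}[j]+\sum_ge_g[j]\Big).$$

Hence, for a constant $c>0$,

$$v[k]\ge c\mu^k\delta^8,\qquad v[k]\ge c\mu^{k-j}\hat g[j]\quad(g\in\mathcal G,\ j\le k-2).\tag{6}$$

The first inequality of (6), together with (5), yields $\delta^4=O(k^2R^{-k})$. This is the purpose of the rotor $C$: the detector can fire late only if its errors are exponentially small.

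For large $N$, the term $O(k^2\delta)$ in (5) is now at most $3/4$, so $ks_0\ge N\delta^2/2$. Therefore $s_0>0$, and the numbers $x_i=s_i/s_0$ satisfy

$$1+\sum_ix_i=\delta^2/s_0\le k/4 .$$

For $1\le j\le k/4$, combine (4), (5) and the second inequality of (6), and divide by $s_0^2\ge\delta^4/k^2$. This gives

$$g(j,1,x)\le O\big(k^4(R^{-k/2}+\delta)\big)=O(k^5R^{-k/4})\qquad(g\in\mathcal G).$$

Taking $j=1$ bounds the residual of each equation at $x$ by $O(k^5R^{-k/4})$. At $j=\lfloor x_i\rfloor+1$, the $i$–th integrality form is at least $\frac12\operatorname{dist}(x_i,\mathbb Z)$, so this distance obeys the same bound.

Let $\bar x\in\mathbb N^d$ be a nearest integer point to $x$. The polynomials have degree at most two and $\|x\|_1\le k$. Hence their values at $\bar x$ are $O(k^6R^{-k/4})$. Choose $N$ so that this bound is below one for all $k\ge N/2$. The values are integers, so they vanish. $\square$

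### 4.3 Proof of Lemma 4.3

Let $T$ be the least period of the steps, and put $\lambda_k=(8-\alpha_k)/(8+\alpha_k)$, with indices modulo $T$. We need a network that tolerates decaying errors and, when $T\ge2$, a clock. Both are constructed in the supplementary material.

**Proposition 4.4** *Let $\vartheta\in(0,1)$ be rational. There are a rational square matrix $W$, a set $\mathcal H$ of coordinates, a constant $c_0>0$ and computable nonzero rational vectors $m_\nu\ge0$ with the following property. Suppose that $m[0]$ is a positive multiple of $m_\nu$ and*

$$m[k+1]=a_k(Wm[k]+e[k])_+,\qquad a_k>0,\qquad\|e[k]\|_\infty\le c_0\vartheta^{\nu+2k}\|m[k]\|_\infty .$$

*Then some $m[k]$ has a positive coordinate in $\mathcal H$ if and only if $\mathcal M$ halts on $(\nu,0)$.*

**Proposition 4.5** *Let $T\ge2$. There are a rational symmetric matrix $\Gamma$ and a rational vector $\zeta$, both of arbitrarily small norm, and coordinates $\iota(j)$ for $j\in\mathbb Z_T$, with the following property. Put*

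$$\Omega_k(\omega)=(1-\alpha_k/2)\omega+\alpha_k(\Gamma\omega+\zeta).$$

*The maps $\omega\mapsto\lambda_k^{-2}(\Omega_k(\omega))_+$ are Euclidean contractions, and their $T$–periodic orbit $\bar\omega_k$ is rational. Coordinate $\iota(j)$ of $\Omega_k(\bar\omega_k)$ is negative if $j\equiv k+2$ and positive otherwise.*

#### 4.3.1 The Detector

Let $\theta=\max_k\max\{1-\alpha_k/16,\ \alpha_k-1\}$. Fix a rational $\vartheta\in[\sqrt\theta,1)$, and take $W$ from Proposition 4.4. Set $q=1/\alpha_0$ if $T=1$, and $q=1/2$ otherwise. The hypothesis on the steps gives $q\in[1/2,1)$.

Use a rotor $Z$ of stiffness $1/8$, and a $2\times2$ block $U_a$ for each pair $a=(i,j)$. Here $i$ is a coordinate of $W$ and $j\in\mathbb Z_T$. For $b=(i',j')$, put $\lambda(b)=\lambda_{j'-1}$, and define a rational matrix $M$ by

$$M_{ab}+\frac{M_{ba}}{\lambda(b)}=\begin{cases}W_{ii'}&\text{if }j\equiv j'+1,\\0&\text{otherwise.}\end{cases}\tag{7}$$

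These equations have a unique solution. For $a\ne b$ they pair up into systems with determinant $1-1/(\lambda(a)\lambda(b))\ne0$, and for $a=b$ the coefficient is positive. Add to the rotor term

$$\sum_a\Big(\tfrac q2\|U_a\|_F^2+\epsilon\langle Z,U_a\rangle\Big)+\epsilon\sum_{a,b}M_{ab}(U_a)_{12}(U_b)_{11}.\tag{8}$$

If $T\ge2$, also add a vector $g$ of scalar blocks, with the terms

$$\tfrac14\|g\|_2^2-\tfrac12g^T\Gamma g-Z_{11}\,\zeta^Tg+\epsilon\sum_{i,j}g_{\iota(j)}\operatorname{tr}U_{(i,j)}.$$

For small $\Gamma$, $\zeta$ and $\epsilon$, we have $\frac1{16}I\preceq Q\prec I$. At the rest point, $Z=E$ and all other blocks vanish. The firing functional is $h=\sum_{i\in\mathcal H}\sum_j\operatorname{tr}U_{(i,j)}$.

Only the starting point depends on $\nu$. Let $t=c_1\vartheta^\nu$, with $c_1>0$ small and rational, and let $m[0]=t^3m_\nu/\|m_\nu\|_\infty$. Start at

$$Z=\begin{pmatrix}t^2&t\\t&1\end{pmatrix},\qquad g=t^2\bar\omega_0,\qquad U_{(i,0)}=m_i[0]\,\tilde P,$$

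where $\tilde P$ projects onto the line through $(1,-t/\lambda_{-1})$. The other blocks start at zero. By contraction, $\|X[k]-X^*\|_F=O(\eta_k)$, where $\eta_k=t\theta^k$. Implied constants are independent of $\nu$, $t$ and $k$.

#### 4.3.2 Completing the Proof

Write $t_k=Z_{12}[k]$, so that $t_k=O(\eta_k)$, and let $m_i[k]=\operatorname{tr}U_{(i,k)}[k]$. If $T\ge2$, fix $\beta>0$ so small that the signs in Proposition 4.5 persist within distance $\beta$ of $\bar\omega_k$, and all positive coordinates of $\bar\omega_k$ exceed $2\beta$. For small $c_1$, we prove the following by induction.

1. $Z[k]$ has rank one, $t_k>0$, and $\|m[k]\|_\infty\le t_k^3$.
2. $U_{(i,j)}[k]=0$ for $j\not\equiv k$. For $b=(i,k)$,
$$(U_b)_{11}[k]=(1+O(\eta_k))\,m_i[k],\qquad(U_b)_{12}[k]=-(1+O(\eta_k))\frac{t_k\,m_i[k]}{\lambda_{k-1}}.$$
3. If $T\ge2$, then $\|g[k]/t_k^2-\bar\omega_k\|_2\le\beta$ and $g_{\iota(k+1)}[k]=0$.

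These hold at $k=0$. Assume them at time $k$. The off–diagonal input to $Z$ is $O(t_k^3)$. By Proposition 2.1, $Z[k+1]$ has rank one and

$$t_{k+1}=(1+O(\eta_k))\lambda_kt_k.\tag{9}$$

Suppose that $T\ge2$. Since $Z_{11}[k]=(1+O(\eta_k))t_k^2$, we have

$$g[k+1]/t_{k+1}^2=\lambda_k^{-2}\big(\Omega_k(g[k]/t_k^2)+O(\eta_k)\big)_+ .$$

Contraction and the strict signs give statement 3 at time $k+1$. For $j\not\equiv k+1$, we have $g_{\iota(j)}[k]\ge\beta t_k^2$. The matrix projected to obtain $U_{(i,j)}[k+1]$ is then at most $(-\alpha_k\epsilon\beta t_k^2+O(t_k^3))I$, so this block is zero.

Now let $T$ be arbitrary and $a=(i,k+1)$. The term $(1-\alpha_kq)U_a[k]$ vanishes, by the choice of $q$ if $T=1$ and by statement 2 otherwise. The clock contributes nothing to this block. Thus

$$U_a[k+1]=\alpha_k\epsilon\,\Pi(-Z[k]-B_a),$$

where $B_a=O(\|m[k]\|_\infty)$ is the gradient in $U_a$ of the double sum in (8).

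Let $P_k=I-Z[k]/\operatorname{tr}Z[k]$ be the projector onto the kernel of $Z[k]$. It satisfies

$$(P_k)_{11}=1+O(\eta_k),\qquad(P_k)_{12}=-(1+O(\eta_k))t_k .$$

The eigenvalues of $-Z[k]$ are $0$ and $-1+O(\eta_k)$. Hence the top eigenvalue of $-Z[k]-B_a$ is $-\langle B_a,P_k\rangle+O(\|m[k]\|_\infty^2)$, with eigenprojector $P_k+O(t_k^3)$. The other eigenvalue is negative. Together with (9), this proves statement 2 at time $k+1$. The constants obtained do not involve those of statement 2 at time $k$, so they do not accumulate.

Finally, statement 2 and (7) give

$$\begin{aligned}-\langle B_a,P_k\rangle&=-\sum_b\Big(M_{ab}(P_k)_{12}(U_b)_{11}[k]+M_{ba}(U_b)_{12}[k]\,(P_k)_{11}\Big)\\&=t_k\Big((Wm[k])_i+O(\eta_k\|m[k]\|_\infty)\Big).\end{aligned}$$

The two terms in the sum see the angle of $Z$ at consecutive times, which is why $W$ need not be symmetric. We conclude that

$$m[k+1]=\alpha_k\epsilon t_k\big(Wm[k]+O(\eta_k\|m[k]\|_\infty)\big)_+.\tag{10}$$

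In particular, $\|m[k+1]\|_\infty=O(t_k^4)\le t_{k+1}^3$. This completes the induction.

Since $\eta_k\le c_1\vartheta^{\nu+2k}$, Proposition 4.4 applies to (10) when $c_1$ is small. The detector therefore fires exactly when $\mathcal M$ halts. $\square$

## 5 Conclusion

For $\ell_1$–regularized least squares, the PGM always converges linearly. For the trace norm, we have shown that linear convergence from all admissible starting points is undecidable, for every rational periodic step sequence in $(0,2/L)$.

The instances are specially constructed, so the results say nothing about typical data or about entry–sampling operators. They also do not address linear convergence from every point of $\mathbb R^{n\times n}$.

We have not settled the case of a single starting point with a constant step of at most $1/L$. The proof of Theorem 3.2 needs a trajectory that keeps switching forever. A recent non–oscillation theorem for analytic gradient flows [22] suggests that this mechanism may be unavailable for such steps.

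## Supplementary Material

### A Proof of Proposition 4.4

Give each state $s$ five coordinates $(u,x_1,x_2,g_0,g_1)$, and let $\mathcal H$ contain those of the halting states. Counter values $n_i$ will be stored as $x_i/u\approx\vartheta^{n_i}$. Let $i(s)$ be the counter tested by $s$, chosen arbitrarily for a halting state. For $y=(u,x_1,x_2)$, put

$$\chi_s(y)=u-\frac{2(u-x_{i(s)})}{1-\vartheta},\qquad\Psi_s(y)=\big(y,\ \chi_s(y),\ -\chi_s(y)\big).$$

Choose $\beta\in(0,1/2)$ so small that the following holds whenever $u>0$ and $|\log(x_i/(u\vartheta^{n_i}))|\le\beta$ for $i=1,2$:

$$\frac{\chi_s(y)}u\in\begin{cases}[3/4,\ 5/4]&\text{if }n_{i(s)}=0,\\ [-2/(1-\vartheta),\ -3/4]&\text{if }n_{i(s)}\ge1.\end{cases}\tag{11}$$

For a non–halting state $s$ and an outcome $o$ with counter changes $(d_1,d_2)$, let $\Delta_o=\mathrm{Diag}(1,\vartheta^{d_1},\vartheta^{d_2})$. For a vector $m=(y,g_0,g_1)$ supported on the coordinates of $s$, define

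$$Wm=\begin{cases}\Psi_{s_o}(\Delta_oy)-Kg_{1-o}\mathbf 1&\text{on the coordinates of }s_o,\quad o=0,1,\\-u\mathbf 1&\text{on all other coordinates,}\end{cases}$$

where $K$ is a large constant. The columns of halting states are zero. Let $m_\nu$ equal $(\Psi_s(1,\vartheta^\nu,1))_+$ on the initial state $s$, and zero elsewhere.

Suppose that after $k$ steps the machine is in the configuration $(s,n_1,n_2)$, with test outcome $o$. We claim that $m[k]$ is supported on $s$ and satisfies

$$u>0,\qquad\Big|\log\frac{x_i}{u\vartheta^{n_i}}\Big|\le\beta(1-\vartheta^k),\qquad g_o\ge\frac u2,\qquad g_{1-o}=0,\qquad\|m[k]\|_\infty\le\frac{4u}{1-\vartheta}.$$

This holds at $k=0$. Assume it at time $k$, with $s$ non–halting. The error is $O(c_0\vartheta^{\nu+2k}u)$. For large $K$ and small $c_0$, all coordinates of $Wm[k]+e[k]$ outside $s_o$ are negative. On $s_o$, this vector equals $\Psi_{s_o}(\Delta_oy)$ plus the error.

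The new counters are at most $\nu+k+1$, so the entries of $\Delta_oy$ are at least $\vartheta^{\nu+k+1}u/2$. The error therefore changes each logarithm by $O(c_0\vartheta^k)$. For small $c_0$, this is at most $\beta(\vartheta^k-\vartheta^{k+1})$. The remaining assertions follow from (11).

Thus the support of $m[k]$ follows the state of the machine up to and including its halting time, if there is one. $\square$

### B Proof of Proposition 4.5

Put $\mu_k=1-\alpha_k/2$. Since $1-\lambda_k^2=32\alpha_k/(8+\alpha_k)^2<\alpha_k/2$, we have $0<\mu_k<\lambda_k^2$. So for each periodic input $a\in\mathbb Q^T$, the scalar recursion

$$\omega_{k+1}=\lambda_k^{-2}(\mu_k\omega_k+\alpha_ka_k)_+\tag{12}$$

is contractive and has a unique periodic solution $\mathcal Ra$. This solution is rational, because it solves a nonsingular rational linear system once its support is fixed. Let $\mathcal V$ be the smallest subspace of $\mathbb Q^T$ that contains $\mathbf 1$ and is closed under $\mathcal R$. We show that $\mathcal V=\mathbb Q^T$.

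On positive inputs, $\mathcal R$ is the inverse of the invertible linear map

$$(\mathcal L\omega)_k=(\lambda_k^2\omega_{k+1}-\mu_k\omega_k)/\alpha_k .$$

Positive elements span $\mathcal V$. Hence $\mathcal L^{-1}\mathcal V\subseteq\mathcal V$, and so $\mathcal L\mathcal V=\mathcal V$. In particular, $\mathcal V$ contains the sequence $(\mathcal L\mathbf 1)_k=\frac12-32/(8+\alpha_k)^2$, whose least period is $T$.

Choose $a\in\mathcal V$ whose set $\mathcal I\subseteq\mathbb Z_T$ of maximizers is as small as possible. For rational $c$ just below $\max a$, the sequence $\mathcal R(a-c\mathbf 1)$ is $O(\max a-c)$. By (12), its support is then exactly $\mathcal I+1$. By minimality, it is constant on that support. Repeating the argument shows that $\mathcal V$ contains the indicator of every translate of $\mathcal I$.

Every element of $\mathcal V$ is constant on each translate. Otherwise, adding a large multiple of that indicator would give a smaller set of maximizers. If $\mathcal I$ had two elements, their difference would therefore be a period of $\mathcal L\mathbf 1$, which is impossible. So $\mathcal I$ is a singleton and $\mathcal V=\mathbb Q^T$.

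For each $j$, take the input that equals $1$ except for a large negative value at $k\equiv j-2$. For this input, the argument of $(\cdot)_+$ in (12) has the required strict signs. These inputs lie in $\mathcal V$, so they arise from $\mathbf 1$ by finitely many linear combinations and applications of $\mathcal R$. List the applications in order, and append one coordinate $\iota(j)$ for each of the $T$ inputs. This gives a recursion of the stated form with the required signs, with a vector $\zeta_0$ and a strictly lower triangular matrix $\Gamma_0$. It is contractive in a suitably weighted Euclidean norm.

It remains to make the matrix symmetric. Let $\Sigma=\mathrm{Diag}(\varepsilon,\varepsilon^2,\dots)$ and

$$\Gamma=\Sigma\Gamma_0\Sigma^{-1}+(\Sigma\Gamma_0\Sigma^{-1})^T,\qquad\zeta=\Sigma\zeta_0 .$$

Both are $O(\varepsilon)$, so the new maps are Euclidean contractions for small rational $\varepsilon$. In the coordinates $\Sigma^{-1}\omega$, the recursion has vector $\zeta_0$ and matrix $\Gamma_0+O(\varepsilon^2)$. Its periodic orbit in these coordinates therefore moves by $O(\varepsilon^2)$, and the strict signs persist. The orbit is rational for the same reason as before. $\square$

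### C Proof of Corollary 3.3

Use the construction of Theorem 3.2 with $\alpha_k\equiv3/2$ and $[\underline\alpha,\bar\alpha]=[3/4,3/2]$. Until the detector fires, the displacement at step $k$ has norm at most $C\theta^k$, for computable $C$ and $\theta<1$.

Before choosing $\tau$, add an uncoupled scalar $x$ with the term $\frac{q_0}2(x-R_0)^2$, where $0<q_0\le1/3$ and $1-3q_0/2\ge\theta$. Starting from zero, its displacement at step $k$ is $\frac32q_0R_0(1-3q_0/2)^k$. For large $R_0$, this is at least $C\theta^k$.

For a trial displacement $\Delta$, the line search test reads $\alpha\|\mathcal A(\Delta)\|_2^2\le\|\Delta\|_F^2$. Write $\Delta=(\Delta_x,\Delta')$. When $|\Delta_x|\ge\|\Delta'\|_F$, we have

$$\tfrac32\|\mathcal A(\Delta)\|_2^2\le\tfrac12\Delta_x^2+\tfrac32\|\Delta'\|_F^2\le\|\Delta\|_F^2 .$$

So the step $3/2$ is accepted until the detector fires. If it never fires, convergence is linear. If it fires, all later steps lie in $\{3/2,3/4\}$, because $3/4$ always passes the test. The added scalar does not affect the proof of Lemma 4.1(b), so convergence is then slow. $\square$
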